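# Volume Estimates for Subgradient Methods in Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

After $k$ steps, the averaged subgradient method solves a convex-concave saddle-point problem with error $O(LR/\sqrt k)$, where $L$ bounds the subgradients and $R$ bounds the feasible set. We give a method for which $L$ is replaced by a volume number $\Lambda_k$ of the observed subgradients. This number is at most $2L$, and it decays with $k$ when the subgradients lie near low-dimensional subspaces. The method needs no prior information about the subgradients. On a ball, it is optimal up to constants for every symmetric set of subgradients whose volume numbers decay regularly.

We then allow noise of variance $\sigma^2$ in the subgradients. In dimension $d$, our estimate gives accuracy $\epsilon$ with $O(\sigma^2R^2/\epsilon^2)+\tilde O(d\sigma R/\epsilon+d)$ samples. The leading term is optimal and involves neither $L$ nor $d$. We also prove that $\tilde O(\sigma^2R^2/\epsilon^2+d)$ samples do not suffice.

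**Keywords:** saddle-point subgradient methods, averaging, cutting planes, stochastic subgradients, oracle complexity.

## 1 Introduction

We study the computation of a saddle point of a convex-concave function $\mathcal L:X\times M\to\mathbb R$ that is accessible only through its subgradients. Here $X\subset\mathbb R^n$ and $M\subset\mathbb R^m$ are compact convex sets, and $X\times M$ lies within distance $R$ of the initial point. We measure the error of a pair $(\hat x,\hat\mu)$ by

$$\operatorname{Gap}(\hat x,\hat\mu)=\sup_{\mu\in M}\mathcal L(\hat x,\mu)-\inf_{x\in X}\mathcal L(x,\hat\mu).$$

Nedić and Ozdaglar [13, Proposition 1] analyzed the Arrow–Hurwicz–Uzawa iteration with a constant stepsize $\alpha$ and subgradients bounded by $L$. They showed that the value of $\mathcal L$ at the averaged iterates is within $O(R^2/(\alpha k)+\alpha L^2)$ of the saddle value. The best stepsize gives $O(LR/\sqrt k)$. Nemirovski, Juditsky, Lan, and Shapiro [14] obtained a gap of $O((L+\sigma)R/\sqrt k)$ under noise of variance $\sigma^2$. Neither order can be improved as a function of these parameters alone [16]. We improve both estimates by replacing $L$ with a finer quantity.

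Our first main result concerns exact subgradients. Let $F_0,\dots,F_{k-1}$ be the subgradient pairs observed by our method, and define $\Lambda_k$ by

$$\log\det\Big(I+\Lambda_k^{-2}\sum_{i<k}F_iF_i'\Big)=\frac k4 .$$

We show that a computable weighted average of the iterates has gap at most $\sqrt\pi R\Lambda_k/\sqrt k$ (Proposition 1). Since $\Lambda_k\le2L$, this contains the rate of [13] up to a constant. If, for each $r$, the subgradients are within $O(r^{-\beta})$ of some $r$-dimensional subspace, the rate becomes $k^{-1/2-\beta}$. The method does not know $L$, $\beta$, or the subspaces. Proposition 2 gives a matching lower bound for each symmetric set of subgradients, under a regularity condition.

Our second main result concerns noisy subgradients. For $N\gtrsim k\log(2k)$, we obtain from $O(N)$ samples a gap of order

$$\frac{R(\sigma+\Lambda)}{\sqrt N}+\frac{\sigma Rk\sqrt{\log(2k)}}{N},$$

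where $\Lambda$ is a known bound on the $k$-th volume number of the true subgradients (Proposition 3). The case $k=1$ is the rate of [14]. In dimension $d=n+m$, the earlier sample bounds known to us are $O((L+\sigma)^2R^2/\epsilon^2)$ and, by cutting planes with mini-batches, $\tilde O(d\sigma^2R^2/\epsilon^2+d)$. We obtain

$$O(\sigma^2R^2/\epsilon^2)+\tilde O(d\sigma R/\epsilon+d).$$

For convex minimization, Marsden, O'Carroll, Sidford, and Zhang [10] achieved $\tilde O(\sigma^2R^2/\epsilon^2+d)$ under isotropic noise, and asked whether bounded variance is enough. Proposition 4 shows that it is not.

Our method combines the center-of-gravity method of Levin [8] and Newman [17] with the accuracy certificates of Nemirovski, Onn, and Rothblum [15]. Centroids of log-concave measures were used in learning by Gilad-Bachrach, Navot, and Tishby [5]. We take from van der Hoeven, van Erven, and Kotłowski [7] the view of a projected subgradient step as an update of a Gaussian measure. Spectral quantities of observed vectors appear in the second-order perceptron [3] and in AdaGrad [4]. Certificates that adapt to the dimension are studied by Gladin [6].

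The closest work on general sets of subgradients is that of Bullins, Guzmán, Martínez-Rubio, and Molina [2]. They bound the error of convex minimization through the sequential fat-shattering dimension; efficient methods for $\ell_p$ geometries are given in [12]. These methods require the geometry in advance, lose logarithmic factors, and give rates no faster than $1/k$. Proposition 1 has none of these restrictions, but it measures the feasible set only by its Euclidean radius. All our estimates count subgradient evaluations. Our iterations require centroid computations and cost much more arithmetic than those of [13].

Section 2 collects definitions and preliminary facts. Section 3 treats exact subgradients, and Section 4 treats noisy ones. Section 5 applies the estimates to Lagrangian duality, and Section 6 concludes.

## 2 Preliminaries

This section fixes the notation, reduces the gap to a linear expression, and introduces the volume numbers.

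### 2.1 Notation and Terminology

We write $x'y$ for the inner product, $\|x\|$ for the Euclidean norm, and $\mathrm{KL}(Q\|P)$ for relative entropy. The notation $\tilde O$ hides powers of logarithms of the problem parameters. For positive semidefinite matrices $S$ and $T$, concavity of $\log\det$ gives

$$\log\det(I+S+T)\le\log\det(I+S)+\operatorname{tr}T. \tag{1}$$

We use the following known facts; see [9, Section 5] for (a) and (b), and [1] for (c).

**Theorem 1** *(Log-Concave Measures)*

(a) Marginals of integrable log-concave functions are log-concave.

(b) Let $W$ be a real log-concave random variable with mean $0$ and variance $1$. Then $\Pr(W\ge0)\ge1/e$, the density of $W$ is at most $1$, and $\Pr(|W|>t)\le e^{1-t}$ for $t\geq 0$.

(c) The Gaussian law $\mathcal N(c,s^2I)$ conditioned on a nonempty open convex set has covariance at most $s^2I$.

### 2.2 Saddle-Point Problem

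Let $Z=X\times M\subset\mathbb R^d$, and let $z_0\in Z$ satisfy $\|u-z_0\|\le R$ for all $u\in Z$. For each $z=(x,\mu)\in Z$, fix subgradients $\mathcal L_x(z)$ and $\mathcal L_\mu(z)$, which we assume to exist, and put

$$F(z)=(\mathcal L_x(z),-\mathcal L_\mu(z)).$$

For $u=(x,\mu)$, the two subgradient inequalities give $F(z_i)'(z_i-u)\ge\mathcal L(x_i,\mu)-\mathcal L(x,\mu_i)$. Hence, for weights $\lambda_i\ge0$ summing to one,

$$\operatorname{Gap}\Big(\sum_i\lambda_iz_i\Big)\le\max_{u\in Z}\sum_i\lambda_iF(z_i)'(z_i-u). \tag{2}$$

If $(x^*,\mu^*)$ is a saddle point, then both $\mathcal L(\hat x,\hat\mu)$ and $\mathcal L(x^*,\mu^*)$ lie between the two terms of the gap. Therefore

$$|\mathcal L(\hat x,\hat\mu)-\mathcal L(x^*,\mu^*)|\le\operatorname{Gap}(\hat x,\hat\mu). \tag{3}$$

The left side is the error estimated in [13]. For this error, closed unbounded sets are covered as well. If a saddle point lies within distance $R$ of $z_0$, intersect $X$ and $M$ with the balls of radius $R$ around $x_0$ and $\mu_0$. This preserves the saddle point and replaces $R$ by $\sqrt2R$.

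### 2.3 Volume Numbers

The *volume number* of vectors $a_1,\dots,a_k$ is

$$\Lambda(a_1,\dots,a_k)=\inf\Big\{\nu>0\ \Big|\ \log\det\Big(I+\nu^{-2}\sum_{i=1}^ka_ia_i'\Big)\le\frac k4\Big\}.$$

For a nonempty bounded set $H$, let $\Lambda_k(H)$ be the supremum of this number over $a_1,\dots,a_k\in H$. Adding vectors cannot decrease the determinant. Thus, if $\nu>0$ and $\nu\ge\Lambda_k(H)$, the bound $k/4$ also holds for any shorter list from $H$.

**Lemma 1** Let $\|a_i\|\le L$ for all $i$, and write $\Lambda=\Lambda(a_1,\dots,a_k)$.

(a) We have $\Lambda\le2L$.

(b) If all $a_i$ are within $\delta$ of a subspace of dimension $r\ge1$, then $\Lambda\le3\max\{\delta,Le^{-k/(32r)}\}$.

(c) Let $\beta>0$. Suppose that for each $r\ge0$, all $a_i$ are within $L(r+1)^{-\beta}$ of a subspace of dimension at most $r$. Then $\Lambda\le C_\beta Lk^{-\beta}$, where $C_\beta$ depends only on $\beta$.

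**Proof.** (a) Apply (1) with $S=0$.

(b) Split each $a_i$ into its components in and orthogonal to the subspace. The Gram matrix of the $a_i$ is the sum of the two resulting Gram matrices. By (1) and concavity of the logarithm, the log-determinant is at most

$$r\log\Big(1+\frac{kL^2}{r\nu^2}\Big)+\frac{k\delta^2}{\nu^2}.$$

Let $\nu$ be the claimed bound and put $t=k/(8r)$. The second term is at most $k/8$. So is the first, since $kL^2/(r\nu^2)\le te^{t/2}\le e^t-1$.

(c) The eigenvalues of $\sum a_ia_i'$ after the largest $r$ sum to at most $kL^2(r+1)^{-2\beta}$. Taking $r=\lfloor j/2\rfloor$ shows that the $j$-th eigenvalue is at most $kL^2(j/2)^{-1-2\beta}$. At most $k$ eigenvalues are nonzero. For $\nu=C_\beta Lk^{-\beta}$, the log-determinant is therefore at most

$$k\int_0^1\log\big(1+C_\beta^{-2}(2/t)^{1+2\beta}\big)\,dt.$$

This is at most $k/4$ when $C_\beta$ is large enough. ∎

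## 3 Algorithm for Approximate Saddle Points

Fix $s>0$. A *state* $P$ is a Gaussian law $\mathcal N(c,s^2I)$ conditioned on a nonempty open polyhedron $K$. If $Y$ has law $P$ and mean $z$, we write

$$\|v\|_P^2=\operatorname{Var}(v'Y),\qquad\psi_P(v)=\log\mathbb E\,e^{-v'(Y-z)}.$$

The function $\psi_P$ is convex and nonnegative.

Our methods start from $P_0=\mathcal N(z_0,s^2I)$. The iterate $z_i$ is the mean of the current state $P_i$. There are two kinds of steps.

- A *shift by $v$* replaces $c$ by $c-s^2v$. This multiplies the density by $e^{-v'y}$ and renormalizes it.
- A *cut by $(a,b)$* replaces $K$ by $K\cap\{y\mid a'(y-z_i)<b\}$.

If $K\cap Z$ becomes empty, the method stops. Otherwise the step is followed by the projection of Lemma 2 below, which returns the mean to $Z$. When $K=\mathbb R^d$, this is the Euclidean projection of $c$ on $Z$. A method using only shifts by $\alpha F(z_i)/s^2$ is therefore exactly the iteration of [13].

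### 3.1 Basic Relations

We first define the projection.

**Lemma 2** *(Projection)* Let $P$ be a state with $K\cap Z\ne\emptyset$. The function

$$\Phi(v)=\log\mathbb E_Pe^{-v'Y}+\max_{u\in Z}v'u$$

has a minimizer. The state $P^+$ obtained by shifting $P$ by this minimizer has its mean in $Z$. Moreover, $\mathrm{KL}(Q\|P^+)\le\mathrm{KL}(Q\|P)$ for every law $Q$ with mean in $Z$.

**Proof.** Take $y_0\in K\cap Z$. Then $\Phi(v)\ge\log\mathbb Ee^{-v'(Y-y_0)}$. This tends to infinity with $\|v\|$, because the density is positive on a ball around $y_0$. So a minimizer $v$ exists.

The gradient of the first term of $\Phi$ at $v$ is minus the mean of $P^+$. Every subgradient of the second term lies in $Z$. Optimality thus places the mean of $P^+$ in $Z$. Finally, if $Q$ has mean $u\in Z$, then

$$\mathrm{KL}(Q\|P^+)=\mathrm{KL}(Q\|P)+v'u+\log\mathbb E_Pe^{-v'Y}\le\mathrm{KL}(Q\|P)+\Phi(v),$$

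and $\Phi(v)\le\Phi(0)=0$. ∎

**Lemma 3** Let $P$ be a state with mean $z$.

(a) For $a\ne0$ and $b\ge0$, we have $P\{a'(Y-z)<b\}\le1-1/e+b/\|a\|_P$.

(b) For all $v$, we have $\|v\|_P\le s\|v\|$ and $\psi_P(v)\le s^2\|v\|^2/2$.

(c) If $\|v\|_P\le1/2$, then $\psi_P(v)\le6\|v\|_P^2$.

**Proof.** (a) Apply Theorem 1(a) and (b) to $a'(Y-z)/\|a\|_P$.

(b) The first bound is Theorem 1(c). The Hessian of $\psi_P$ at any point is the covariance of a state, so it is at most $s^2I$. Both $\psi_P$ and its gradient vanish at $0$, which gives the second bound.

(c) The tail bound in Theorem 1(b) gives $\mathbb E|W|^p\le e\,p!$. Hence $\mathbb Ee^{tW}\le1+e\sum_{p\ge2}|t|^p\le1+6t^2$ for $|t|\le1/2$. ∎

The next lemma uses the comparison between cubes and Gaussians that underlies Vaaler's cube-slicing theorem [19].

**Lemma 4** Let $Y\sim\mathcal N(0,s^2I)$ and $\eta>0$. For any finite list of vectors $a_i$,

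$$\Pr\{|a_i'Y|<\eta\text{ for all }i\}\ge\det\Big(I+\frac{\pi s^2}{2\eta^2}\sum_ia_ia_i'\Big)^{-1/2}.$$

**Proof.** We may assume that $\eta=1$ and that no $a_i$ is zero. The function $\chi(t)=\mathbf 1_{\{|t|<1\}}-e^{-\pi t^2/4}$ has integral zero. It is nonnegative for $|t|<1$ and negative otherwise.

Let $\varphi$ be even, log-concave, and integrable on $\mathbb R^d$. Its marginal $h$ in the variable $t=a_i'y$ is even and log-concave, hence nonincreasing in $|t|$. Therefore

$$\int\varphi(y)\chi(a_i'y)\,dy=\int(h(t)-h(1))\chi(t)\,dt\ge0.$$

Write the probability as the Gaussian integral of a product of indicators. Replace the indicators, one at a time, by $e^{-\pi(a_i'y)^2/4}$. At each replacement the product of the other factors is even and log-concave, so the integral does not increase. The final Gaussian integral equals the right side of the claim. ∎

Both of our upper bounds follow from the next relation.

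**Lemma 5** *(Basic Iterate Relation)* Consider a run with cuts by $(a_i,b_i)$ for $i\in J$ and shifts by $v_i$ for $i\in T$. For $i\in J$, let $p_i=P_i\{a_i'(Y-z_i)<b_i\}$. Suppose that $u\in Z$ and $\eta>0$ satisfy $a_i'(u-z_i)\le b_i-\eta$ for all $i\in J$. Then

$$\sum_{i\in J}\log\frac1{p_i}+\sum_{i\in T}\big(v_i'(z_i-u)-\psi_{P_i}(v_i)\big)\le\frac{R^2}{2s^2}+\frac12\log\det\Big(I+\frac{\pi s^2}{2\eta^2}\sum_{i\in J}a_ia_i'\Big).$$

**Proof.** Let $Y$ have law $\mathcal N(0,s^2I)$ conditioned on the event that $|a_i'Y|<\eta$ for all $i\in J$. Let $p$ be the Gaussian probability of this event, and let $Q$ be the law of $u+Y$. By symmetry, $Q$ has mean $u$. It is carried by every halfspace retained in the run. A direct computation gives

$$\mathrm{KL}(Q\|P_0)=\frac{\|u-z_0\|^2}{2s^2}+\log\frac1p.$$

By Lemma 4, this is at most the right side of the claim.

Now follow $\mathrm{KL}(Q\|\cdot)$ along the run. A cut decreases it by $\log(1/p_i)$. A shift decreases it by $v_i'(z_i-u)-\psi_{P_i}(v_i)$. A projection does not increase it, by Lemma 2. Its final value is nonnegative, and the claim follows. ∎

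### 3.2 Approximate Saddle Points

With exact subgradients we use only cuts. At iteration $i$, evaluate $F_i=F(z_i)$ and cut by $(F_i,0)$. After $k$ iterations, or on stopping, output

$$\hat z_k=\sum_i\lambda_iz_i,\qquad\text{where }\lambda\text{ minimizes }\max_{u\in Z}\sum_i\lambda_iF_i'(z_i-u)\text{ over the simplex.} \tag{4}$$

**Proposition 1** If the method stops, its output has gap zero. Otherwise, let $\Lambda_k=\Lambda(F_0,\dots,F_{k-1})$. For every $k\ge2R^2/s^2$,

$$\operatorname{Gap}(\hat z_k)\le\sqrt{\pi/2}\;s\,\Lambda_k.$$

In particular, for $s=R\sqrt{2/k}$ and any saddle point $(x^*,\mu^*)$,

$$|\mathcal L(\hat x_k,\hat\mu_k)-\mathcal L(x^*,\mu^*)|\le\operatorname{Gap}(\hat z_k)\le\frac{\sqrt\pi\,R\,\Lambda_k}{\sqrt k}.$$

**Proof.** By (2), (4), and the minimax theorem, the gap is at most

$$\eta=\max_{u\in Z}\min_iF_i'(z_i-u).$$

If the method stops, then $\eta\le0$. So assume that $\eta>0$, and let $u$ attain the maximum. No $F_i$ is zero, and Lemma 3(a) gives $\log(1/p_i)\ge\log\frac e{e-1}>0.45$.

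Put $\nu=\sqrt{2/\pi}\,\eta/s$. Lemma 5 yields

$$0.45k\le\frac k4+\frac12\log\det\Big(I+\nu^{-2}\sum_{i<k}F_iF_i'\Big).$$

The log-determinant thus exceeds $k/4$, so $\nu\le\Lambda_k$. This is the first estimate. The second follows from it and (3). ∎

The parameter $s$ plays the role of the step length $\alpha L$ in [13]. The error level $\alpha L^2$ found there corresponds to $sL$, and here it becomes $s\Lambda_k$. For bounded subgradients, this tends to zero with $s$ fixed, by Lemma 1(b) with $r=d$.

The gain can also begin long before $k$ reaches $d$. Suppose that the subgradients are within $\delta$ of an unknown $r$-dimensional subspace. Then $O(\delta^2R^2/\epsilon^2+r\log(2+LR/\epsilon))$ evaluations give gap $\epsilon$. Under the hypothesis of Lemma 1(c), the gap is $O(LRk^{-1/2-\beta})$.

### 3.3 Optimality of the Estimate

We next show that the volume number cannot be replaced by a substantially smaller quantity, even when the set of possible subgradients is known. The last step of the proof is the classical resisting oracle [16], in the form used by Srebro and Sridharan [18].

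**Proposition 2** Let $H=-H\subset\mathbb R^n$ be compact, let $X$ be the ball of radius $R$ about $0$, and let $M$ be a single point. Put $j=2k+2$. Suppose that an integer $t\ge40$ satisfies

$$\Lambda_{tj}(H)\ge e^{-t/32}\Lambda_j(H). \tag{5}$$

Then, for every deterministic method making $k$ evaluations, there is a problem with $\mathcal L_x\in H$ on which its gap is at least $R\Lambda_{tj}(H)/(4\sqrt j)$.

**Proof.** We may assume that $\nu=\Lambda_{tj}(H)$ is positive. By compactness, there are $a_1,\dots,a_{tj}\in H$ whose log-determinant at $\nu$ is at least $tj/4$. For an index set $S$, let $V(S)$ be the Gram determinant of $(a_i)_{i\in S}$, with $V(\emptyset)=1$. Put $W(S)=(8/\nu^2)^{|S|}V(S)$. Expansion in principal minors gives

$$e^{tj/4}\le\sum_S8^{-|S|}W(S)\le e^{tj/8}\max_SW(S).$$

Let $S$ maximize $W$, so that $W(S)\ge e^{tj/8}$.

If $|S|\le j$, then (5) and the same expansion give $V(S)\le(e^{t/32}\nu)^{2|S|}e^{j/4}$. Hence $W(S)\le(8e^{t/16+1/4})^j<e^{tj/8}$, a contradiction. Thus $|S|>j$.

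Since $W(S)\ge W(S\setminus\{i\})$, each $a_i$ with $i\in S$ is at distance at least $\nu/\sqrt8$ from the span of the others. Keep $j$ of these vectors. They have biorthogonal vectors $h_i$ with $\|h_i\|^2\le8/\nu^2$.

By Markov's inequality, at least half of the sign vectors $\zeta\in\{\pm1\}^j$ satisfy $\|\sum\zeta_ih_i\|\le4\sqrt j/\nu$. We have $2^{j-1}>\sum_{i\le k}\binom ji$. By the Sauer–Shelah lemma, these sign vectors realize every pattern on some set of $k+1$ indices. Put $\epsilon=R\nu/(4\sqrt j)$. For every pattern on these indices, some point $u=-\epsilon\sum\zeta_ih_i$ lies in $X$ and satisfies $\zeta_ia_i'u=-\epsilon$ on all of them.

Treat the output as query $k+1$. At query $x_l$, choose among these indices an unused one that maximizes $|a_i'x_l|$. Let $\tilde a_l=\pm a_i$, with the sign chosen so that $\tilde a_l'x_l\ge0$. Define $f(x)=\max_{l\le k+1}\tilde a_l'x$, and let the oracle return the first maximizing vector.

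At $x_l$, no later piece exceeds piece $l$, so the answer depends only on choices already made. Finally, $f(x_{k+1})\ge0$ and $\min_Xf\le-\epsilon$. ∎

If $\Lambda_k(H)$ has a fixed polynomial order over the range of $k$ considered, then (5) holds with a constant $t$. Propositions 1 and 2 then agree up to a constant factor, although method (4) does not know $H$.

## 4 Noisy Subgradients

We now weaken the access to $F$.

**Assumption 1** *(Bounded Variance)* The set $F(Z)$ is bounded. A call at $z$ returns $F(z)+\xi$. Given $z$, the vector $\xi$ is independent of the past, and it satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

A cut cannot be undone, so it needs an accurate subgradient and hence many samples. A shift needs only an unbiased sample, but it is useful only when $\|F(z_i)\|_{P_i}$ is small. We therefore cut when this norm is large and shift otherwise. A large norm also allows a shallow cut, which tolerates errors much larger than the final accuracy. Lemma 5 accounts for both kinds of steps at once.

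### 4.1 The Method

The inputs are $R$, $\sigma$, integers $k,N\ge1$, and a positive number $\Lambda\ge\Lambda_k(F(Z))$. Put $l=\lceil8\log(2000k)\rceil$, assume that $N\ge200kl$, and set

$$B=\Big\lfloor\frac N{200kl}\Big\rfloor,\qquad\delta=\frac{6\sigma}{\sqrt B},\qquad s=\frac{4R}{\sqrt k},\qquad q=\frac{100k}N,$$

$$\eta=2s(\Lambda+\sigma)+32R\delta,\qquad\tau=20\eta,\qquad w=\frac{\sqrt{k/N}}{300\tau}.$$

These choices give

$$q\le0.01,\qquad s\sigma\le\tau/40,\qquad s\delta\le\eta/8,\qquad2R\delta\le\eta. \tag{6}$$

An *audit* at $z$ is the median device of [16]. Draw $l$ groups of $B$ samples and average each group. Return an average that is within $2\delta/3$ of more than half of the averages, or any average if there is none. We call the audit *accurate* if the result is within $\delta$ of $F(z)$.

By Chebyshev's inequality, each average is within $\delta/3$ of $F(z)$ with probability at least $3/4$. If more than half of them are, the audit is accurate. By Hoeffding's inequality, an audit is therefore inaccurate with probability at most $e^{-l/8}\le1/(2000k)$.

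At each iteration $i=0,\dots,N-1$, toss an independent coin that shows heads with probability $q$.

- On heads, audit at $z_i$ to obtain $a_i$. If $\|a_i\|_{P_i}\ge\tau$, cut by $(a_i,2\eta)$.
- On tails, draw one sample $\tilde G_i$ at $z_i$. If $\|\tilde G_i\|_{P_i}\le3\tau$, draw a second sample $G_i$ and shift by $wG_i$.

In the remaining cases the state is unchanged. The method stops early if $K\cap Z$ is empty, if $k$ cuts have been made, or if more than $200k$ audits are requested. It uses at most $3N$ samples.

Let $J$ and $T$ be the sets of cut and shift iterations. Define the affine functions

$$\ell_i(u)=a_i'(z_i-u)+\eta\quad(i\in J),\qquad\ell_*(u)=\frac1{|T|}\Big(\sum_{i\in T}G_i'(z_i-u)+\frac k{32w}\Big),$$

and let $z_*$ be the average of the $z_i$ over $T$. Omit $\ell_*$ and $z_*$ if $T$ is empty. Choose convex weights $\lambda$ on $J\cup\{*\}$ that minimize $\max_{u\in Z}\sum\lambda_i\ell_i(u)$, and output $\hat z=\sum\lambda_iz_i$. If no step was made, output $z_0$.

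### 4.2 Approximate Saddle Points under Noise

**Proposition 3** Let Assumption 1 hold. There is a universal constant $C$ such that, with probability at least $3/4$,

$$\operatorname{Gap}(\hat z)\le CR\left(\frac{\sigma+\Lambda}{\sqrt N}+\frac{\sigma k\sqrt{\log(2k)}}N\right).$$

**Proof.** Call iteration $i$ *steep* if $\|F(z_i)\|_{P_i}>2\tau$. Steepness is determined before the coin is tossed. The coins of the steep iterations, extended by extra tosses if necessary, thus form an independent sequence. For $i\in T$, write $\xi_i=G_i-F(z_i)$.

We first show that the following five events hold together with probability at least $3/4$.

(i) *At most $200k$ audits are requested, and all are accurate.* The number of heads in $N$ tosses has mean $100k$. By Chebyshev's inequality, it exceeds $200k$ with probability at most $0.01$. The expected number of inaccurate audits is at most $0.05$. So (i) fails with probability at most $0.06$.

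(ii) *We have $\sum_{i\in T}\psi_{P_i}(wG_i)\le k/32$.* For $i\in T$, we have $\|2w\tilde G_i\|_{P_i}\le6w\tau\le1/2$. Convexity and Lemma 3(b),(c) give

$$\psi_{P_i}(wG_i)\le\tfrac12\psi_{P_i}(2w\tilde G_i)+\tfrac12\psi_{P_i}\big(2w(G_i-\tilde G_i)\big)\le108w^2\tau^2+s^2w^2\|G_i-\tilde G_i\|^2.$$

The expected sum is at most $Nw^2(108\tau^2+2s^2\sigma^2)\le109k/300^2$. By Markov's inequality, (ii) fails with probability at most $0.04$.

(iii) *We have $w|\sum_{i\in T}\xi_i'(z_i-u)|\le k/32$ for all $u\in Z$.* Membership in $T$ is decided before $G_i$ is drawn. Hence $\sum_T\xi_i$ and $\sum_T\xi_i'(z_i-z_0)$ are sums of martingale differences. Their second moments are at most $N\sigma^2$ and $N\sigma^2R^2$. The expected supremum over $u$ is thus at most $2w\sigma R\sqrt N\le k/24000$, by (6). So (iii) fails with probability at most $0.01$.

(iv) *The first $\lceil N/4\rceil$ steep coins include at least $k$ heads.* The number of heads is binomial with mean at least $25k$. By Chebyshev's inequality, (iv) fails with probability at most $0.05$.

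(v) *At most $N/4$ iterations are neither steep nor in $T$.* At an iteration that is not steep, the test on $\tilde G_i$ fails only if $s\|\tilde G_i-F(z_i)\|>\tau$. By (6), this has probability at most $1/1600$. The expected count is at most $N(q+1/1600)$, so (v) fails with probability at most $0.05$.

Assume now that (i)–(v) hold. By (i) and (6), $\ell_i(u)\ge F(z_i)'(z_i-u)$ for $i\in J$ and $u\in Z$. By (iii), $\ell_*(u)$ is at least the average of $F(z_i)'(z_i-u)$ over $T$. Relation (2) and the minimax theorem give

$$\operatorname{Gap}(\hat z)\le\max_{u\in Z}\ \min_{i\in J\cup\{*\}}\ell_i(u). \tag{7}$$

It suffices to consider points $u\in Z$ with $\ell_i(u)\ge0$ for all $i\in J$. Such a point satisfies the hypothesis of Lemma 5. In particular, it lies in $K$, so the run did not stop through $K\cap Z$ being empty.

For $i\in J$, put $e_i=a_i-F(z_i)$. Then $a_ia_i'\preceq2F(z_i)F(z_i)'+2e_ie_i'$. We use (1), together with $|J|\le k$, $\eta\ge\sqrt\pi s\Lambda$, and (6), to obtain

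$$\log\det\Big(I+\frac{\pi s^2}{2\eta^2}\sum_{i\in J}a_ia_i'\Big)\le\frac k4+\frac{\pi s^2\delta^2k}{\eta^2}\le\frac{5k}{16}.$$

Lemma 3(a) gives $p_i\le1-1/e+1/10$, so $\log(1/p_i)\ge0.3$. Also $R^2/(2s^2)=k/32$. Lemma 5 and (ii) now yield

$$w\sum_{i\in T}G_i'(z_i-u)+\frac k{32}\le\frac k4-0.3|J|. \tag{8}$$

If $|J|=k$, the right side is negative. Then $T$ is nonempty and $\ell_*(u)<0$.

If $|J|<k$, all $N$ iterations were performed. An accurate audit at a steep iteration always produces a cut, because $\|a_i\|_{P_i}\ge2\tau-s\delta\ge\tau$. By (iv), at most $N/4$ iterations were steep. By (v), $|T|\ge N/2$. Hence (8) gives

$$\ell_*(u)\le\frac k{2wN}=3000\,\eta\sqrt{k/N}.$$

In both cases, this quantity bounds the minimum in (7). The result follows from the definition of $\eta$ and the inequality $\delta\le120\sigma\sqrt{kl/N}$. ∎

For $k$ of order $\sqrt{N/\log N}$, the estimate is $O(R(\sigma+\Lambda_k(F(Z)))/\sqrt N)$. This is the rate of [14] with a volume number in place of $L$. We next express the result in terms of the dimension.

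**Corollary 1** Let Assumption 1 hold, and let $\|F\|\le L$ on $Z$. Given $\epsilon>0$, put $k=\lceil32d\log(2+LR/\epsilon)\rceil$. A point with gap at most $\epsilon$ can be found with probability at least $3/4$ from

$$O\left(\frac{\sigma^2R^2}{\epsilon^2}+\frac{\sigma R}{\epsilon}\,k\sqrt{\log k}+k\log k\right)$$

samples.

**Proof.** Lemma 1(b), with $r=d$ and $\delta=0$, allows $\Lambda=3\epsilon/R$. Apply Proposition 3. ∎

For small $\epsilon$, order $\sigma^2R^2/\epsilon^2$ is necessary even in one dimension [16]. The corollary is thus optimal up to a universal constant once $\sigma R/\epsilon\ge k\sqrt{\log k}$. If also $L\ge\sigma\sqrt d$, it improves both earlier bounds quoted in Section 1 by a factor of at least order $d$.

### 4.3 A Lower Bound under Noise

One might hope to delete the middle term in Corollary 1. We show that this is impossible, even when $M$ is a single point. The form of our function, and the use of robustly independent queries, come from the memory lower bound of Marsden, Sharan, Sidford, and Valiant [11]. Here the hidden matrix is protected by noise rather than by a memory limit.

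**Proposition 4** There are universal constants $c,C>0$ with the following property. For infinitely many $d$, there are parameters $L,\sigma,\epsilon$ with

$$\sigma^2/\epsilon^2\le Cd,\qquad L/\epsilon\le d^2,$$

such that every randomized method using at most $c\,d^{9/8}/\log d$ samples fails, with probability greater than $1/2$, to find an $\epsilon$-minimizer of some $L$-Lipschitz convex function on $\mathbb R^d$. The function has a minimizer in the unit ball, and its oracle satisfies Assumption 1. Queries may be made anywhere in $\mathbb R^d$.

**Proof.** Let $A$ be a large universal integer, and let $k$ be large in terms of $A$. Set

$$n_1=Ak^4,\qquad n_2=k^8,\qquad d=n_1+n_2,\qquad\gamma=\frac1{8k^{3/2}},\qquad\theta=20k,\qquad\epsilon=k\gamma.$$

Consider a method that makes $N\le(k-1)n_2/(4\log(3n_2))$ calls. All limits below are as $k\to\infty$.

*The instance.* Let $v_1,\dots,v_k$ be a uniformly random orthonormal frame in $\mathbb R^{n_1}$. Independently, let $c_1,\dots,c_{n_2}$ be independent $\mathcal N(0,\theta^2I)$ vectors in $\mathbb R^{n_1}$. For $x=(p,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, let $f(x)$ be the maximum of the following pieces:

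- the *chain pieces* $v_j'p-j\gamma$, for $1\le j\le k$;
- the *wall pieces* $\pm(n_2y^i-c_i'p)-4\epsilon$, for $1\le i\le n_2$, where $y^i$ is the $i$-th component of $y$;
- the *norm piece* $4\|x\|-3$.

The *label* of a query is the first maximizing piece in a fixed order. There are at most $3n_2$ labels. For a chain or norm label, the oracle returns the exact gradient of that piece. For a wall label at call $t$, it returns $\pm(-k\chi_tc_i,\,n_2\mathbf e_i)$. Here $\mathbf e_i$ is a coordinate vector, and the $\chi_t$ are independent Bernoulli variables with mean $1/k$. The oracle is unbiased.

Call the instance *valid* if $\|c_i\|^2\le2n_1\theta^2$ for all $i$. This holds with probability $1-o(1)$. For a valid instance we may take $\sigma^2=2kn_1\theta^2$ and $L=2n_2$, and these satisfy the stated bounds.

Let $\bar p=-\sum_jv_j/(2\sqrt k)$ and $\bar y^i=c_i'\bar p/n_2$. For a valid instance, $\|(\bar p,\bar y)\|^2\le1/2$ and $f(\bar p,\bar y)=-4\epsilon=\min f$. It therefore suffices to show that the output satisfies $f\le-3\epsilon$ with probability $o(1)$ over the random instance and the run. Call this event *success*.

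*Success requires $k$ nearly independent queries.* For $0\le j<k$, define run $j$ by deleting the chain pieces of index above $j$. Keep the same $c_i$, $\chi_t$, and internal randomness. Treat the output as query $N+1$.

Let $E_{j,t}\subset\mathbb R^{n_1}$ be spanned by the $p$-components of the following queries of run $j$: query $t$, and the first query receiving each chain label that occurs. This subspace has dimension at most $k$, and it does not depend on $v_{j+1},\dots,v_k$.

Condition on everything that determines run $j$. Each $v_h$ with $h>j$ is then uniform on the unit sphere of a subspace of dimension at least $n_1/2$. Its projection on $E_{j,t}$ has expected norm at most $\sqrt{2k/n_1}\le\gamma/8$. Since $n_1\gamma^2=Ak/64$, concentration on the sphere shows that this norm exceeds $\gamma/4$ with probability at most $e^{-k}$, for large $A$. By a union bound, with probability $1-o(1)$,

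$$\|\operatorname{proj}_{E_{j,t}}v_h\|\le\gamma/4\qquad\text{for all }j<h\le k\text{ and }t\le N+1. \tag{9}$$

Assume (9) and success. By the norm piece, the output and every query with a chain label lie in the unit ball. Label $k$ must occur. Otherwise the actual run would equal run $k-1$, and the output would satisfy $f\ge-\gamma/4-k\gamma>-3\epsilon$.

Let $(p_j,y_j)$ be the first query whose label is a chain piece of index at least $j$. Up to and including this query, the queries agree with those of run $j-1$. Hence $|v_h'p_j|\le\gamma/4$ for $h\ge j$. The label is thus exactly $j$, and $f(p_j,y_j)\le0$. Comparison with the wall pieces gives

$$|n_2y_j^i-c_i'p_j|\le4\epsilon\qquad\text{for all }i\text{ and }j. \tag{10}$$

For $j\ge2$, comparison with chain piece $j-1$ gives $v_{j-1}'p_j\le-3\gamma/4$. The span of $p_1,\dots,p_{j-1}$ is one of the subspaces $E_{j-2,t}$. By (9) and $\|p_j\|\le1$,

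$$\operatorname{dist}\big(p_j,\operatorname{span}(p_1,\dots,p_{j-1})\big)\ge\gamma/2\qquad\text{for }2\le j\le k. \tag{11}$$

*Such queries are unlikely.* By Markov's inequality, $\sum_t\chi_t\le n_2/2$ with probability $1-o(1)$. Fix such a sequence $\chi$, the frame, and the internal randomness.

Consider any fixed sequence of $N$ labels that contains all the chain labels. Let $I$ be the set of wall indices that occur at times with $\chi_t=1$. Then $|I|\le n_2/2$. Simulate the method on the answers prescribed by this label sequence, and let $(p_j,y_j)$ be the first query assigned chain label $j$. These queries depend only on $(c_i)_{i\in I}$.

Condition on those vectors, and suppose that (11) holds. For $i\notin I$ and $j\ge2$, the law of $c_i'p_j$ given $c_i'p_1,\dots,c_i'p_{j-1}$ is Gaussian, with standard deviation at least $\theta\gamma/2$. The corresponding inequality in (10) therefore has conditional probability at most

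$$\frac{8k\gamma}{\sqrt{2\pi}\,\theta\gamma/2}<\frac1e.$$

The vectors $c_i$ are independent. So (10) and (11) hold in this simulation with probability at most $e^{-(k-1)n_2/2}$.

The actual run equals the simulation of its own label sequence. There are at most $(3n_2)^N\le e^{(k-1)n_2/4}$ label sequences. A union bound shows that success has probability $o(1)$. Since $kn_2$ is of order $d^{9/8}$, the proposition follows. ∎

For these parameters, $\tilde O(\sigma^2R^2/\epsilon^2+d)$ is $\tilde O(d)$. The question of [10] thus has a negative answer.

## 5 Lagrangian Duality

The gap estimates yield primal estimates of the kind given in [13, Section 5]. Consider minimizing a convex function $f$ over $X$ subject to $m$ convex constraints $g(x)\le0$, with optimal value $f^*$. Suppose that an optimal multiplier has norm at most $\rho$; a Slater vector provides such a bound. For $r>0$, take

$$\mathcal L(x,\mu)=f(x)+\mu'g(x),\qquad M=\{\mu\ge0\mid\|\mu\|\le\rho+r\}.$$

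Let $\operatorname{Gap}(\hat x,\hat\mu)\le\epsilon$, and let $g(\hat x)^+$ be the positive part of $g(\hat x)$. Weak duality gives $f(\hat x)+(\rho+r)\|g(\hat x)^+\|\le f^*+\epsilon$. The optimal multiplier gives $f(\hat x)+\rho\|g(\hat x)^+\|\ge f^*$. Hence

$$\|g(\hat x)^+\|\le\epsilon/r,\qquad-\rho\epsilon/r\le f(\hat x)-f^*\le\epsilon.$$

If $\|\mathcal L_x\|\le L_x$, then every $F(z)$ is within $L_x$ of the $m$-dimensional multiplier space. By Proposition 1 and Lemma 1(b), the preceding estimates hold after $k$ exact evaluations with

$$\epsilon=\frac{3\sqrt\pi\,R}{\sqrt k}\max\big\{L_x,\ Le^{-k/(32m)}\big\}.$$

The size of the constraint values thus affects the number of evaluations only through an additive term of order $m\log(2+L/L_x)$.

## 6 Conclusions

In the error estimate for averaged saddle-point iterates, the subgradient bound can be replaced by a volume number. For exact subgradients, one method achieves this without prior information about them, and its estimate is optimal under condition (5). For noisy subgradients, combining shifts with occasional shallow cuts removes both the subgradient bound and the dimension from the leading term.

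Two questions remain open. First, the lower-order term under noise is not determined. When $\sigma^2R^2/\epsilon^2$ is of order $d$, our bounds place the worst-case complexity between $d^{9/8}$ and $d^{3/2}$, up to logarithmic factors. Second, we have assumed that the means, variances, and projections of states are computed exactly, and we have not analyzed the arithmetic cost of approximating them.
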